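\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,enumitem,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rH}{\mathring{\mathbb H}}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\wrap}{wr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Destructive interference in optimal transport of signals on the Heisenberg group}
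\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phase lift represents a complex signal by a probability measure on the reduced Heisenberg group, so that amplitude and phase can be interpolated together along Wasserstein geodesics. We prove that this interpolation cancels the signal that it transports. For every window and every left-invariant Riemannian or subRiemannian metric, the mass that travels farther than $S$ synthesizes, at each intermediate time, a signal whose norm tends to zero as $S\to\infty$, uniformly over all pairs of signals. The cause is a pattern of fringes in the optimal plans, which we determine explicitly. It also yields the exact long-range expansion of the distance, the equidistribution of the interpolated phase outside countably many revival times, and the non-existence of Monge maps, already between two Gaussian pulses.
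\end{abstract}

\section{Introduction}

The short-time Fourier transform assigns an amplitude and a phase to each point of the time-frequency plane. For a signal $f$ and a window $\psi$ in $L^2(\R;\mathbb C)$, we write it in the symmetric form
\[
V_\psi f(t,\omega)=\int_\R f(\tau)\,\overline{\psi(\tau-t)}\,e^{-i\omega(\tau-t/2)}\,d\tau .
\]
Optimal transport of the amplitude interpolates between two signals by moving their content in time and frequency \cite{CRT,HS,VRCF}. The phase of the result must then be supplied by a separate procedure.

Cristinelli, Pai, Brune and Iglesias \cite{CPBI} proposed to transport the phase as well. Following the covariance principle of \cite{Duits}, they place the normalized amplitude on the graph of the phase, which is a surface in the reduced Heisenberg group $\rH$. The resulting measure $\mu_f$ is equivariant under time-frequency shifts, and a linear synthesis operator $\mathcal R_\psi$ returns $f$ from it up to a positive factor. This raises the question of what signal is carried by a Wasserstein geodesic between two lifts. Their experiments show a partial loss of phase coherence, which grows with entropic regularization, and phase jumps of about $\pi$ between some neighbouring atoms at the midpoint. We show that at long range the loss is total, that it occurs for exact transport, and that no left-invariant Riemannian or subRiemannian metric avoids it.

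The mechanism is a balance between two small costs. Suppose that the signals are at distance $R$ in the time-frequency plane. A particle moving along a straight horizontal line misses the target phase by an amount $\sigma$, which oscillates with the starting point on the scale $1/R$. Correcting the phase costs $12\sigma^2/R^2$. Rearranging the mass on the scale $1/R$ also has a cost of order $R^{-2}$. The optimal plan therefore adapts to the oscillation, and this changes the interpolated phase by an amount of order one. Cancellation cannot be read off from the Riemann-Lebesgue lemma until the rearrangement has been identified.

The existing theory of transport in the Heisenberg group does not describe this situation. Optimal maps \cite{AR,FR} and absolutely continuous interpolants \cite{FJ} are obtained for absolutely continuous measures, whereas lifts are carried by surfaces. General measures are studied in \cite{BTV}, with a view to isometries of the Wasserstein space. Splitting of mass between hypersurfaces of Euclidean space was found in \cite{GM}, and our last section uses a variant of the monotonicity argument of \cite{MPW}. Periodic transport problems and their homogenization appear in \cite{DSS,GKMP}. There the periodicity is given with the space or the mesh, while here it is generated by the group law and its wave vector depends on the Brenier map. Our control of Brenier maps at small scales is a variant, for densities without bounds, of the second-order stability theorem of \cite{DPF}.

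\textbf{Contributions:}
\begin{enumerate}
\item \emph{Uniform cancellation.} Fix a window, a left-invariant Riemannian or subRiemannian metric, and $\vt\in(0,1)$. There is a function $\varepsilon(S)\to0$ such that every $W_2$-geodesic $(\mu_\vt)$ between the lifts of any two signals satisfies
\[
2\pi\|\mathcal R_\psi\mu_\vt\|_2\le(\text{mass that travels less than }S)+\varepsilon(S)\qquad\text{for all }S>0
\]
(Theorem \ref{thm:uniform}).

\item \emph{The distance and the optimal plans at long range.} If one of two fixed signals is shifted by a vector of length $R$, then
\[
W_2^2(\mu_0,\mu_1)=W_2^2(\pr_\#\mu_0,\pr_\#\mu_1)+\frac1{R^2}\int\kappa(DT)\,d\rho_0+o(R^{-2}),
\]
where $\pr$ is the projection to the plane, $T$ is the Brenier map between the normalized amplitudes $\rho_0,\rho_1$, and $\kappa$ is the explicit function \eqref{eq:kappa}. The phases of the signals do not enter. We also determine all optimal plans on the scale $1/R$ (Theorem \ref{thm:plans}). No regularity is assumed.

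\item \emph{Equidistribution and revivals.} For all but countably many $\vt$, the phase of $\mu_\vt$ becomes uniform on every fibre (Theorem \ref{thm:phase}). Between a signal and its own shift, the exceptional times are exactly the rational ones (Corollary \ref{cor:talbot}), as in the optical Talbot effect \cite{BK}. Entropic regularization removes the exceptions (Proposition \ref{prop:entropic}).

\item \emph{Non-existence of Monge maps.} If $T$ stretches by a factor greater than $3$ across the direction of the shift, in the sense of Theorem \ref{thm:monge}, then every optimal plan splits mass for all large $R$. This happens for two Gaussian pulses.
\end{enumerate}

Section \ref{sec:group} describes long geodesics of $\rH$ and recalls the lift. Section \ref{sec:ot} solves the transport problem at long range. Section \ref{sec:interp} applies the solution to interpolation and synthesis, and Section \ref{sec:monge} to the Monge problem. Appendix \ref{app} contains the estimate on planar Brenier maps.

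\section{The reduced Heisenberg group}\label{sec:group}

Let $\T=\R/2\pi\Z$, $J(t,\omega)=(\omega,-t)$ and $[z,z']=Jz\cdot z'$. We use symmetric coordinates on $\rH=\R^2\times\T$, in which
\[
(z,\sigma)(z',\sigma')=\bigl(z+z',\ \sigma+\sigma'+\tfrac12[z,z']\bigr).
\]
The phase coordinate of \cite{CPBI} is $\sigma+t\omega/2$. We write $L_x$ for left translation, $L_h=L_{(h,0)}$ for $h\in\R^2$, and $\wrap(\sigma)$ for the representative of $\sigma$ in $(-\pi,\pi]$.

\subsection{Invariant metrics at long range}

By an \emph{invariant metric} we mean the distance of a left-invariant Riemannian or bracket-generating subRiemannian structure on $\rH$. Let $\beta=d\sigma-\frac12[z,dz]$. For $\ell>0$, let $d_\ell$ be the distance of $|dz|^2+\ell^{-2}\beta^2$, and let $d_0$ be the Carnot-Carath\'eodory distance of $|dz|^2$ on $\ker\beta$. Rotations of the plane are isometric automorphisms for each $d_\ell$.

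\begin{lemma}\label{lem:normal}
Up to a constant factor, every invariant metric is the pullback of some $d_\ell$, $\ell\ge0$, by an automorphism $(z,\sigma)\mapsto(\mathsf Sz,\sigma+\mathsf s\cdot z)$ with $\det\mathsf S=1$.
\end{lemma}
\begin{proof}
In the Lie algebra, take the orthogonal complement of the centre in the Riemannian case, and the horizontal plane otherwise. This plane is transversal to the centre, so a choice of $\mathsf s$ maps it to $\{\sigma=0\}$. The inner product on it is a multiple of $|\mathsf Sz|^2$ for some $\mathsf S$ of determinant one.
\end{proof}

The Carnot-Carath\'eodory metrics of \cite{CPBI} correspond to $\ell=0$, $\mathsf s=0$ and $\mathsf S=\operatorname{diag}(\lambda^{-1},\lambda)$. Except in Theorem \ref{thm:uniform}, we take $d=d_\ell$ with $\ell\ge0$ fixed.

\begin{lemma}\label{lem:far}
There are constants $C,r_0$ with the following properties. Let $x^{-1}y=(v,\sigma)$ with $\sigma\in[-\pi,\pi]$.
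\begin{enumerate}[label=(\roman*)]
\item $0\le d(x,y)^2-|v|^2\le C/(1+|v|^2)$.
\item If $|v|\ge r_0$, then $d(x,y)^2=|v|^2+|v|^{-2}g(|v|^{-2},\sigma)$, where $g$ is smooth on $[0,r_0^{-2}]\times[-\pi,\pi]$ and $g(0,\sigma)=12\sigma^2$.
\item If $|v|\ge r_0$, every minimizing geodesic $[0,1]\to\rH$ from $x$ to $y$ has the form $\vt\mapsto x\,(\xi(\vt),\varsigma(\vt))$, where
\[
\xi(\vt)=\vt v-6\sigma\vt(1-\vt)\frac{Jv}{|v|^2}+O(|v|^{-3}),\qquad \varsigma(\vt)=\vt^3\sigma+O(|v|^{-2}).
\]
When $\sigma=\pm\pi$, the sign is determined by the geodesic.
\end{enumerate}
\end{lemma}
\begin{proof}
On the universal cover, the geodesic equations are $\ddot\xi=cJ\dot\xi$ and $\dot\varsigma=\frac12[\xi,\dot\xi]+\ell^2c$, with $c$ constant. The solution from the identity with $\dot\xi(0)=u$ is
\[
\xi(\vt)=\frac{2\sin(c\vt/2)}c\,e^{c\vt J/2}u,\qquad 
\varsigma(\vt)=|u|^2\,\frac{c\vt-\sin c\vt}{2c^2}+\ell^2c\vt ,
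\]
and its squared length is $|u|^2+\ell^2c^2$. Since the fibres are compact, $|v|\le d(x,y)\le|v|+C$. For a minimizing geodesic, the relation $|v|=|u|\,|\sin(c/2)|/|c/2|$ therefore forces $c\to0$ as $|v|\to\infty$. For small $c$ and given $v$, the final height and the squared length are
\[
\varsigma(1)=|v|^2\frac{c-\sin c}{8\sin^2(c/2)}+\ell^2c,\qquad |v|^2\frac{(c/2)^2}{\sin^2(c/2)}+\ell^2c^2 .
\]
The first is odd and increasing in $c$, and the second is increasing in $|c|$. Hence minimality in $\rH$ gives $|\varsigma(1)|\le\pi$, that is, $\varsigma(1)=\sigma$.

The two fractions are $c/12+O(c^3)$ and $1+c^2/12+O(c^4)$. By the implicit function theorem, $c|v|^2$ is a smooth function of $(|v|^{-2},\sigma)$, equal to $12\sigma+O(|v|^{-2})$. This proves (ii), and (i) follows. For (iii), insert the value of $c$ into $\varsigma(\vt)$ and into
$\xi(\vt)=\frac{\sin(c\vt/2)}{\sin(c/2)}e^{-c(1-\vt)J/2}v$.
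\end{proof}

\subsection{Phase lifts and their interpolants}

\begin{definition}
A \emph{complex density} is a function $F=\rho e^{i\Theta}\in L^1(\R^2;\mathbb C)$ such that $\rho=|F|$ is a probability density with finite second moment. Its \emph{graph measure} is $\mu[F]=(\mathrm{id},\Theta)_\#\rho\in\mathcal P_2(\rH)$.
\end{definition}

We identify densities with the measures they define. Left translations and the automorphisms of Lemma \ref{lem:normal} map graph measures to graph measures.

Fix $\psi\in L^2$ with $\|\psi\|_2=1$. The Schr\"odinger representation is $U_{(t,\omega,\sigma)}f(\tau)=e^{i\sigma+i\omega(\tau-t/2)}f(\tau-t)$, and $V_\psi f(z)=\langle f,U_{(z,0)}\psi\rangle$ belongs to $C_0(\R^2)$. Let $\mathcal A_\psi$ be the set of nonzero $f\in L^2$ with $\int(1+|z|^2)|V_\psi f|<\infty$. The lift and the synthesis operator of \cite[Section 4]{CPBI} are
\[
\mu_f=\mu\bigl[V_\psi f/\|V_\psi f\|_1\bigr],\qquad \mathcal R_\psi\mu=\frac1{2\pi}\int_{\rH}U_x\psi\,d\mu(x).
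\]
They satisfy $\mu_{U_xf}=(L_x)_\#\mu_f$ and $\mathcal R_\psi\mu_f=f/\|V_\psi f\|_1$. The lifts with an amplitude cutoff defined in \cite{CPBI} are graph measures too.

An \emph{optimal random geodesic} is a random minimizing geodesic $\gamma\colon[0,1]\to\rH$ whose endpoints form an optimal plan for the cost $d^2$. The $W_2$-geodesics are exactly the curves $\mu_\vt=\operatorname{law}(\gamma_\vt)$ \cite[Corollary 7.22]{Vil}. Optimality is preserved by conditioning on an event of positive probability, and any two pairs in the support of an optimal plan satisfy
\begin{equation}\label{eq:mono}
d(x,y)^2+d(x',y')^2\le d(x,y')^2+d(x',y)^2
\end{equation}
\cite[Theorems 4.6 and 5.10]{Vil}.

\section{Optimal transport between distant lifts}\label{sec:ot}

In this section we determine the optimal plans between graph measures that are far apart. The densities are allowed to vary with the separation, because the uniform result of Section \ref{sub:uniform} requires it.

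\begin{assumption}\label{ass}
The parameter $R$ tends to infinity along a sequence, $n$ is a fixed unit vector, and $h\in\R^2$ is defined by $Jh=Rn$. For $i=0,1$, the complex densities $F_i^R=\rho_i^Re^{i\Theta_i^R}$ converge in $L^1$ to $F_i=\rho_ie^{i\Theta_i}$, and $\rho_i^R(|z|>R/4)=o(R^{-2})$. We set
\[
\mu_0=\mu[F_0^R],\qquad \mu_1=(L_h)_\#\mu[F_1^R].
\]
\end{assumption}

The assumption holds for any two fixed complex densities. In particular, it covers $\mu_0=\mu_f$ and $\mu_1=\mu_{U_{(h,0)}g}$. We write $\oP$ for a quantity that tends to zero in probability.

\subsection{The fast variables}

Between two probability densities there is a unique transport map that is the gradient of a convex function \cite{Mc95}. It is invertible almost everywhere. Denote it by $T^R=\nabla\varphi^R$ for $(\rho_0^R,\rho_1^R)$ and by $T=\nabla\varphi$ for $(\rho_0,\rho_1)$. At $\rho_0$-almost every point, the Alexandrov Hessian $M=DT$ is positive definite and satisfies $\rho_0=\rho_1(T)\det M$ \cite[Section 4]{Mc97}. Define
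\[
\epsilon_{R,N}(z)=\sup\bigl\{|R(w-T^Rz)-M(z)\eta|:\ |\eta|\le N,\ w\in\partial\varphi^R(z+\eta/R)\bigr\},
\]
with the value $+\infty$ unless $\varphi^R$ is finite near $\overline B_{N/R}(z)$ and differentiable at $z$. The next lemma is proved in Appendix \ref{app}. For fixed densities it is Alexandrov's theorem \cite[Theorem 14.25]{Vil}, and the convergence then holds almost everywhere.

\begin{lemma}\label{lem:affine}
$T^R\to T$ and, for every $N$, $\epsilon_{R,N}\to0$ in $\rho_0$-measure.
\end{lemma}

Measurable functions will be treated as slowly varying, by means of the following fact.

\begin{lemma}\label{lem:lusin}
Let $Z_R,Z_R'$ be random points of the plane whose laws converge in total variation to the same measure $\rho$, with $Z_R-Z_R'=\oP$. If $u^R\to u$ in $\rho$-measure, then $u^R(Z_R)-u(Z_R')=\oP$.
\end{lemma}
\begin{proof}
Convergence in total variation gives $u^R(Z_R)-u(Z_R)=\oP$. By Lusin's theorem, $u$ is uniformly continuous on a compact set that contains both points with probability arbitrarily close to one.
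\end{proof}

A plan between $\mu_0$ and $\mu_1$ is the same as a coupling $(z,w)$ of $\rho_0^R$ and $\rho_1^R$. The coupled points are $x=(z,\Theta_0^R(z))$ and $y=L_h(w,\Theta_1^R(w))$, and $x^{-1}y=(v,\sigma)$, where
\begin{equation}\label{eq:sigma}
v=h+w-z,\qquad \sigma\equiv\tfrac R2\,n\cdot(z+w)+\Theta_1^R(w)-\Theta_0^R(z)-\tfrac12[z,w]\pmod{2\pi}.
\end{equation}
We take $\sigma\in[-\pi,\pi]$. When $w=T^Rz$, this phase defect is
\[
\alpha^R(z)=\tfrac R2\,n\cdot(z+T^Rz)+\theta^R(z)\in\T,\qquad 
\theta^R(z)=\Theta_1^R(T^Rz)-\Theta_0^R(z)-\tfrac12[z,T^Rz].
\]
The level curves of $\alpha^R$ are the fringes. By Lemmas \ref{lem:affine} and \ref{lem:lusin}, $\theta^R$ converges in $\rho_0$-measure to a function $\theta$.

\begin{lemma}\label{lem:osc}
Let $s_0,s_1\in\R$ be such that $s_0n+s_1Mn\ne0$ $\rho_0$-almost everywhere. Then
\[
\int u(z)\,e^{iRn\cdot(s_0z+s_1T^Rz)}\,d\rho_0(z)\to0\qquad\text{for all }u\in L^1(\rho_0).
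\]
In particular, if $z$ has law $\rho_0^R$, then $(z,\alpha^R(z))$ converges in law to $\rho_0\otimes\frac{d\alpha}{2\pi}$.
\end{lemma}
\begin{proof}
Put $k=s_0n+s_1Mn$ and fix $\delta>0$. Suppose first that $u$ vanishes outside $\{|k-k_0|\le\delta|k_0|\}$ for some $k_0\ne0$. Call the integral $I_R$ and substitute $z+\eta/R$ for $z$, with $\eta=\pi k_0/|k_0|^2$. Continuity of translations in $L^1$ and Lemma \ref{lem:affine} give
\[
I_R=\int u\,e^{iRn\cdot(s_0z+s_1T^Rz)}\,e^{ik\cdot\eta}\,d\rho_0+o(1).
\]
Since $|e^{ik\cdot\eta}+1|\le\pi\delta$ where $u\neq0$, we get $\limsup2|I_R|\le\pi\delta\|u\|_{L^1(\rho_0)}$. A countable partition extends this bound to all $u$, and $\delta$ is arbitrary. For the last assertion, take $s_0=s_1=m/2$ with $m\in\Z\setminus\{0\}$, and absorb $e^{im\theta}$ into $u$.
\end{proof}

We measure the deviation of a coupling from the Brenier plan by
\[
\tilde z=(T^R)^{-1}(w),\qquad \eta=R(\tilde z-z).
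\]
Both $z$ and $\tilde z$ have law $\rho_0^R$. Suppose that $\eta$ is tight as $R\to\infty$. By Lemma \ref{lem:lusin}, any measurable function, such as $M$, may then be evaluated at either $z$ or $\tilde z$, up to $\oP$. Lemma \ref{lem:affine} gives $R(w-T^Rz)=M\eta+\oP$. Comparing with \eqref{eq:sigma}, we obtain, modulo $2\pi$,
\begin{equation}\label{eq:ab}
\sigma-\tfrac12Mn\cdot\eta\equiv\alpha^R(z)+\oP,\qquad 
\sigma+\tfrac12n\cdot\eta\equiv\alpha^R(\tilde z)+\oP .
\end{equation}
By Lemma \ref{lem:osc}, both right-hand sides are asymptotically uniform. These two constraints turn out to determine the plan.

\subsection{The cell problem}

Let $M$ be a fixed positive definite matrix, and set
\[
p=n\cdot Mn,\quad q=n\cdot M^{-1}n,\quad A=1+3q,\quad B=1+3p,\quad \Delta=AB-4 .
\]
The Cauchy-Schwarz inequality gives $pq\ge1$, so $\Delta\ge12$. For $(\eta,\sigma)\in\R^2\times\R$, put
\[
Q_M(\eta,\sigma)=\eta\cdot M\eta+12\sigma^2,\qquad a=\sigma-\tfrac12Mn\cdot\eta,\qquad b=\sigma+\tfrac12n\cdot\eta .
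\]

\begin{proposition}\label{prop:cell}
Among the laws of $(\eta,\sigma)$ for which $a$ and $b$ are both uniform modulo $2\pi$, the minimum of $\E\,Q_M$ is
\begin{equation}\label{eq:kappa}
\kappa(M)=4\pi^2\,\frac{3p+3q-2-\bigl(1-3\min\{p,q\}\bigr)_+^3}{(1+3p)(1+3q)-4}.
\end{equation}
The minimizing law is unique, and it satisfies
\begin{equation}\label{eq:etasigma}
\eta=\frac6\Delta\bigl((2a+Bb)M^{-1}n-(Aa+2b)n\bigr),\qquad \sigma=\frac{(A+2)a+(B+2)b}\Delta .
\end{equation}
If $p\ge q$, then $b$ is uniform on $[-\pi,\pi]$ and
\begin{equation}\label{eq:reflect}
a=-b-\sgn(b)\,(|b|-3\pi q)_+ .
\end{equation}
If $p<q$, the same holds with $(a,p)$ and $(b,q)$ exchanged.
\end{proposition}
\begin{proof}
The Gram matrix of the linear forms $a,b$ with respect to the dual of $Q_M$ is $\frac1{12}\bigl(\begin{smallmatrix}B&-2\\-2&A\end{smallmatrix}\bigr)$. Hence
\[
Q_M\ge\frac{12}\Delta\,(Aa^2+4ab+Bb^2),
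\]
with equality exactly when \eqref{eq:etasigma} holds. By symmetry we may assume $p\ge q$, so that $B\ge4$. With $b_0=3\pi q$, we decompose $Aa^2+4ab+Bb^2=u_1(a)+u_2(b)+2u_3(a,b)$, where
\begin{align*}
u_1(a)&=(A-2)a^2+(|a|-b_0)_+^2,\\ 
u_2(b)&=(B-2)b^2-2(|b|-b_0)_+^2,\\
u_3(a,b)&=(a+b)^2+(|b|-b_0)_+^2-\tfrac12(|a|-b_0)_+^2 .
\end{align*}

The function $u_3$ is strictly convex in $b$. Its critical point is given by \eqref{eq:reflect}, and there it vanishes. Thus $u_3\ge0$, with equality exactly on \eqref{eq:reflect}. The function $u_2$ is strictly increasing in $|b|$, so $u_2(b)\ge u_2(\wrap b)$, with equality exactly when $|b|\le\pi$.

We claim that $u_1(a)\ge u_1(\wrap a)$, with equality if $|a|\le\pi+(\pi-b_0)_+$. If $q\ge1/3$, this holds because $u_1$ is nondecreasing in $|a|$. If $q<1/3$, let
\[
P(r)=(A-2)r^2+(r-b_0)^2=3q(r-\pi)^2+\text{const}.
\]
Then $u_1(a)\le P(|a|)$, with equality for $|a|\ge b_0$. For $|a|>\pi$ we have $0\le\pi-|\wrap a|\le|a|-\pi$, and so
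\[
u_1(\wrap a)\le P(|\wrap a|)\le P(|a|)=u_1(a).
\]
Both inequalities are equalities if $|a|\le2\pi-b_0$. This proves the claim.

Every admissible law therefore satisfies
\[
\E\,Q_M\ge\frac{12}\Delta\int_{-\pi}^\pi(u_1+u_2)\,\frac{dr}{2\pi}=\frac{4\pi^2}\Delta\bigl(A+B-4-(1-3q)_+^3\bigr)=\kappa(M),
\]
and equality holds precisely for the stated law, provided that it is admissible. This is clear if $b_0\ge\pi$. Otherwise $a$ has density $1/(2\pi)$ on $(-b_0,b_0)$ and density $1/(4\pi)$ on the two intervals $\pm(b_0,2\pi-b_0)$. These intervals coincide modulo $2\pi$, so $a$ is uniform modulo $2\pi$.
\end{proof}

In the minimizer, $(\eta,\sigma)$ is a function of $b$ modulo $2\pi$ if $p\ge q$, and of $a$ modulo $2\pi$ if $p<q$. We denote this function by $\Xi_M\colon\T\to\R^2\times\R$. In each of the two cases, $\Xi_M(\alpha)$ is jointly continuous in $M$ and $\alpha\ne\pi$. It is bounded and odd in $\alpha$, so $\E\eta=0$.

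We next realize the minimizer on large squares. Let $k=\frac12(I+M)n$, so that $b-a=k\cdot\eta$, and define
\[
\kappa_N(M)=\max_{\alpha_0\in\T}\ \min\ \E\Bigl[\eta\cdot M\eta+12\wrap\bigl(\alpha_0+k\cdot x+\tfrac12Mn\cdot\eta\bigr)^2\Bigr].
\]
The minimum is over the laws of $(x,\eta)$ for which $x$ and $x+\eta$ are uniform on $[0,N]^2$. The function $\kappa_N$ is continuous, and the choice $\eta=0$ shows that $\kappa_N\le12\pi^2$.

\begin{lemma}\label{lem:square}
$\limsup_{N\to\infty}\kappa_N(M)\le\kappa(M)$.
\end{lemma}
\begin{proof}
Let $\alpha_0$ depend arbitrarily on $N$. In the minimizer, let $P(\alpha,d\eta)$ and $\tilde P(\alpha,d\eta)$ be the conditional laws of $\eta$ given $a\equiv\alpha$ and given $b\equiv\alpha$. The map $(x,\eta)\mapsto(x+\eta,\eta)$ sends
\[
dx\,P(\alpha_0+k\cdot x,d\eta)\qquad\text{to}\qquad dx\,\tilde P(\alpha_0+k\cdot x,d\eta).
\]
Indeed, both measures are invariant under translations orthogonal to $k$. In the remaining variables $(\alpha_0+k\cdot x,\eta)$, they are the same multiple of the $2\pi$-periodizations of the laws of $(a,\eta)$ and $(b,\eta)$, and $b=a+k\cdot\eta$.

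Take $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Let $x$ be uniform on $[0,N]^2$. With probability $\chi(x/N)$, draw $\eta$ from $P(\alpha_0+k\cdot x,\cdot)$, and otherwise put $\eta=0$. By periodic averaging, the cost is at most $\kappa(M)+12\pi^2\delta+o(1)$.

It remains to correct the second marginal. For large $N$, the point $y=(x+\eta)/N$ lies in the unit square and has density
\[
1-\chi(y)+\int\chi(y-\eta/N)\,\tilde P(\alpha_0+Nk\cdot y,d\eta)=1+\frac{g_N(y)}N,
\]
where
\[
g_N(y)=-\nabla\chi(y)\cdot\int\eta\,\tilde P(\alpha_0+Nk\cdot y,d\eta)+O(1/N).
\]
Since $\E\eta=0$, the functions $g_N$ tend weakly to zero in $L^2$. They have integral zero, so $\|g_N\|_{\dot H^{-1}}\to0$ by Rellich's theorem. We now use the inequality $W_2(1,1+g)\le2\|g\|_{\dot H^{-1}}$ on the unit square \cite[Theorem 1]{Peyre}. After scaling by $N$, it shows that the law of $x+\eta$ is at $W_2$-distance $o(1)$ from the uniform law on $[0,N]^2$. We can thus make it uniform by changing $\eta$ by $o(1)$ in $L^2$, which changes the cost by $o(1)$. Finally let $\delta\to0$.
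\end{proof}

\subsection{Asymptotics of the cost and of the optimal plans}

\begin{theorem}\label{thm:plans}
Under Assumption \ref{ass},
\begin{equation}\label{eq:expansion}
W_2^2(\mu_0,\mu_1)=W_2^2(\pr_\#\mu_0,\pr_\#\mu_1)+\frac1{R^2}\int\kappa(M)\,d\rho_0+o(R^{-2}).
\end{equation}
For every sequence of optimal plans, $\eta$ is tight and
\begin{equation}\label{eq:structure}
(\eta,\sigma)=\oP+\begin{cases}\Xi_{M(\tilde z)}(\alpha^R(\tilde z))&\text{where }p\ge q,\\ \Xi_{M(z)}(\alpha^R(z))&\text{where }p<q.\end{cases}
\end{equation}
\end{theorem}

By Lemma \ref{lem:lusin}, it does not matter whether the condition $p\ge q$ is evaluated at $z$ or at $\tilde z$.

\begin{proof}
For any plan, let $\mathcal E_R=R^2\bigl(\E\,d(x,y)^2-W_2^2(\pr_\#\mu_0,\pr_\#\mu_1)\bigr)$. Since $z$ and $\tilde z$ have the same law,
\[
\mathcal E_R=\E[D_R+G_R],\qquad 
\begin{aligned}
D_R&=2R^2\bigl(\varphi^R(z)-\varphi^R(\tilde z)-T^R\tilde z\cdot(z-\tilde z)\bigr),\\
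G_R&=R^2\bigl(d(x,y)^2-|v|^2\bigr).
\end{aligned}
\]
Both terms are nonnegative. By Lemma \ref{lem:far}, $G_R=12\sigma^2+\oP$. Moreover, $G_R\le C$ when $|z|,|w|\le R/4$, and $G_R\le CR^2$ on the remaining event, which has probability $o(R^{-2})$. Thus $\E|G_R-12\sigma^2|\to0$.

\emph{Upper bound.} Fix $N$ and $K$, and tile the plane by squares of side $N/R$. Draw $z^*$ from $\rho_0^R$, and then $z$ from the normalized restriction of $\rho_0^R$ to the square containing $z^*$. By Lemmas \ref{lem:affine} and \ref{lem:lusin},
\[
\epsilon_{R,2N}(z^*),\qquad \theta^R(z)-\theta^R(z^*),\qquad M(z)-M(z^*)
\]
are $\oP$. So is the total variation distance between the normalized restriction and the uniform law on the square, since both $\rho_0^R$ and its averages over the squares converge to $\rho_0$ in $L^1$. Hence there are $\delta_R\to0$ and a family of good squares, of total mass $1-o(1)$, each with a marked point $z^*$ for which these four quantities are at most $\delta_R$. For the second and third, this holds outside a set of $z$ of conditional probability at most $\delta_R$.

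On a good square with $|M(z^*)|\le K$, couple $z$ and $\tilde z$ by a rescaled minimizer from the definition of $\kappa_N(M(z^*))$, taken for the affine phase $\alpha^R(z^*)+Rk\cdot(z-z^*)$. Modify it on an event of conditional probability at most $2\delta_R$, so that both marginals become the normalized restriction of $\rho_0^R$. On all other squares put $\tilde z=z$.

On squares of the first kind, $D_R=\eta\cdot M(z^*)\eta+O(N\delta_R)$ uniformly, and $\alpha^R(z)=\alpha^R(z^*)+Rk\cdot(z-z^*)+\oP$. Since $|\eta|\le2N$, the relations \eqref{eq:ab} apply. We obtain
\[
\limsup_R\mathcal E_R\le\int\kappa_N(M)\,d\rho_0+12\pi^2\rho_0(|M|\ge K).
\]
Let $K\to\infty$ and then $N\to\infty$. By Lemma \ref{lem:square} and the bound $\kappa_N\le12\pi^2$, optimal plans satisfy $\limsup\mathcal E_R\le\int\kappa(M)\,d\rho_0$.

\emph{Tightness.} From now on the plans are optimal. For fixed $\tilde z$, the quantity $D_R$ is a nonnegative convex function of $\eta$ that vanishes at $0$. For $|\eta|\le N$ it differs from $\eta\cdot M(\tilde z)\eta$ by at most $2N\epsilon_{R,N}(\tilde z)$. Therefore $|\eta|>N$ implies $D_R\ge\lambda_{\min}(M(\tilde z))N^2-2N\epsilon_{R,N}(\tilde z)$. Since $\E D_R$ is bounded,
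\[
\limsup_R\Prob(|\eta|>N)\le\rho_0\bigl(\lambda_{\min}(M)<1/N\bigr)+C/N .
\]
Thus $\eta$ is tight, and $D_R+G_R=Q_{M(z)}(\eta,\sigma)+\oP$.

\emph{Lower bound.} Pass to any subsequence along which $(z,M(z),\mathbf 1_{p\ge q}(z),\eta,\sigma)$ converges in law. The law of the first three entries converges in total variation, so the second and third remain the same functions of $z$ in the limit. By \eqref{eq:ab} and Lemma \ref{lem:osc}, in the limit $a$ and $b$ are both uniform modulo $2\pi$ conditionally on $z$. Fatou's lemma and Proposition \ref{prop:cell} give
\[
\liminf_R\mathcal E_R\ge\E\,Q_{M(z)}(\eta,\sigma)\ge\int\kappa(M)\,d\rho_0,
\]
where the expectation refers to the limit law. This proves \eqref{eq:expansion}.

It also shows that the conditional limit law of $(\eta,\sigma)$ is the unique minimizer for almost every $z$. The discontinuity of $\Xi_M$ at $\pi$ has probability zero in the limit. Hence \eqref{eq:ab} and the continuous mapping theorem give \eqref{eq:structure} along the subsequence, and therefore along the whole sequence.
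\end{proof}

\begin{remark}\label{rmk:shift}
For fixed densities with $\rho_0=\rho_1$, we have $T=\mathrm{id}$, and \eqref{eq:expansion} reads
\[
W_2^2(\mu_0,\mu_1)=R^2+\frac{4\pi^2}{3R^2}+o(R^{-2}).
\]
Here $\sigma=\oP$ and $\eta=-2\wrap(\alpha^R(z))\,n+\oP$. The plan cuts the plane into strips of width $2\pi/R$ parallel to $h$, and reflects each strip in its central line while translating it by $h$.
\end{remark}

\section{Interpolation of signals}\label{sec:interp}

We now follow the phase along the geodesics. Section \ref{sub:phase} treats the setting of Assumption \ref{ass}, Section \ref{sub:uniform} passes to arbitrary pairs of signals, and Section \ref{sub:entropic} considers entropic plans.

\subsection{The phase of the interpolant}\label{sub:phase}

Let $\gamma$ be a random minimizing geodesic from $\mu_0$ to $\mu_1$, and fix $\vt\in(0,1)$. We recentre by writing $L_{\vt h}^{-1}\gamma_\vt=(Z,\Phi)$, and denote the law of this point by $\bar\mu_\vt$.

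\begin{lemma}\label{lem:phase}
Under Assumption \ref{ass}, whether or not $\gamma$ is optimal, $Z=(1-\vt)z+\vt w+\oP$ and
\begin{equation}\label{eq:Phi}
\Phi=\Theta_0(z)+\tfrac\vt2[z,w]+(3\vt^2-2\vt^3)\sigma-\tfrac R2\,n\cdot\bigl(\vt(2-\vt)z+\vt^2w\bigr)+\oP .
\end{equation}
\end{lemma}
\begin{proof}
In the notation of Lemma \ref{lem:far}(iii), $Z=z+\xi-\vt h$. Since $z$ and $w$ are tight,
\[
R\bigl(Z-(1-\vt)z-\vt w\bigr)=-6\sigma\vt(1-\vt)\,n+\oP .
\]
The group law and the identity $[h,z]=Rn\cdot z$ give
\[
\Phi=\Theta_0^R(z)+\varsigma+\tfrac12[z,\xi]-\tfrac\vt2[h,z+\xi]
=\Theta_0^R(z)+\varsigma+\tfrac12[z,Z]-\tfrac{\vt R}2\,n\cdot(z+Z).
\]
Insert the expansion of $Z$ and $\varsigma=\vt^3\sigma+\oP$.
\end{proof}

Let $T_\vt=(1-\vt)\,\mathrm{id}+\vt T$ and $\rho_\vt=(T_\vt)_\#\rho_0$. Let $\Lambda$ be the set of $p>0$ such that $\rho_0(Mn=pn)>0$, which is at most countable. Define
\[
r_p(\vt)=\frac{\vt(2-\vt)+p\vt^2}{1+p}\in(0,1).
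\]

\begin{theorem}\label{thm:phase}
Let Assumption \ref{ass} hold and let $\gamma$ be optimal. If $j\in\Z\setminus\{0\}$ and $jr_p(\vt)\notin\Z$ for all $p\in\Lambda$, then
\begin{equation}\label{eq:harmonic}
\E\bigl[\zeta(Z)e^{ij\Phi}\bigr]\to0\qquad\text{for all }\zeta\in C_b(\R^2).
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item for $j=1$, \eqref{eq:harmonic} holds at every $\vt\in(0,1)$;
\item for all but countably many $\vt$, the measures $\bar\mu_\vt$ converge narrowly to $\rho_\vt\otimes\frac{d\sigma}{2\pi}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Split the expectation according to the two cases of \eqref{eq:structure}. Where $p\ge q$, write $\hat z=\tilde z$, and substitute $z=\tilde z-\eta/R$ and $w=T^R\tilde z$ in \eqref{eq:Phi}. Where $p<q$, write $\hat z=z$, and substitute $Rw=RT^Rz+M\eta+\oP$. By \eqref{eq:structure} and Lemma \ref{lem:lusin}, each part equals, up to $o(1)$,
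\[
\int H\bigl(\hat z,\alpha^R(\hat z)\bigr)\exp\Bigl(-\tfrac{ijR}2\,n\cdot\bigl(\vt(2-\vt)\hat z+\vt^2T^R\hat z\bigr)\Bigr)\,d\rho_0(\hat z).
\]
Here $H(\hat z,\alpha)$ is independent of $R$, bounded, measurable, and continuous in $\alpha\ne\pi$.

For each $\hat z$, the Fej\'er sums of $H(\hat z,\cdot)$ converge boundedly, and uniformly away from $\pi$. Since $\alpha^R$ is asymptotically uniform, we may replace $H$ by one of these sums at an arbitrarily small asymptotic cost. The term of index $m\in\Z$ then contributes
\[
\int H_m(\hat z)\,e^{im\theta(\hat z)}\,e^{iRn\cdot(s_0\hat z+s_1T^R\hat z)}\,d\rho_0+o(1),\qquad 
2s_0=m-j\vt(2-\vt),\quad 2s_1=m-j\vt^2,
\]
with $H_m$ bounded. As $s_0\ne s_1$, the equation $s_0n+s_1Mn=0$ implies $Mn=pn$ and $m=jr_p(\vt)$. These conditions determine $p$, so by hypothesis they hold only on a null set. Lemma \ref{lem:osc} now gives \eqref{eq:harmonic}.

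Assertion (i) follows from $0<r_p(\vt)<1$. Each $r_p$ is strictly increasing, so only countably many $\vt$ make $r_p(\vt)$ rational for some $p\in\Lambda$. For the other $\vt$, all nonzero harmonics vanish in the limit. Together with $Z=T_\vt z+\oP$, this proves (ii).
\end{proof}

Exceptional times do occur, for instance between a signal and its own shift.

\begin{corollary}\label{cor:talbot}
Let $F_0,F_1$ be fixed, with $\rho_0=\rho_1$, let $\gamma$ be optimal, and let $j\ne0$. The limit of $\E[\zeta(Z)e^{ij\Phi}]$ is zero if $j\vt\notin\Z$. If $j\vt=m\in\Z$, it is
\[
\frac{\sin\bigl(\pi j\vt(1-\vt)\bigr)}{\pi j\vt(1-\vt)}\int\zeta\,e^{i((j-m)\Theta_0+m\Theta_1)}\,d\rho_0 .
\]
Thus $\bar\mu_\vt$ converges for every $\vt\in(0,1)$, and its limit is uniform on the fibres if and only if $\vt$ is irrational.
\end{corollary}
\begin{proof}
Here $\Lambda=\{1\}$ and $r_1(\vt)=\vt$, which gives the first assertion. Put $a=\wrap(\alpha^R(z))$, so that $a\equiv Rn\cdot z+\Theta_1-\Theta_0$. By Remark \ref{rmk:shift} and \eqref{eq:Phi}, $\Phi=\Theta_0-\vt Rn\cdot z+\vt^2a+\oP$. If $j\vt=m$, then
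\[
j\Phi\equiv(j-m)\Theta_0+m\Theta_1-j\vt(1-\vt)\,a+\oP .
\]
The formula follows because $a$ is asymptotically uniform and independent of $z$. If $\vt=m/j$ in lowest terms, then $j\vt(1-\vt)=m(j-m)/j$ is not an integer, so the prefactor is nonzero.
\end{proof}

\subsection{Uniform cancellation}\label{sub:uniform}

Synthesis depends only on the first harmonic, which vanishes in the limit at every intermediate time. We now show that this happens uniformly. The signals may have any number of components, moving in different directions and over different distances.

\begin{definition}
A set $\mathcal F$ of complex densities is \emph{admissible} if it is relatively compact in $L^1_{\rm loc}(\R^2)$ and the set of its graph measures is invariant under left translations.
\end{definition}

\begin{lemma}\label{lem:admissible}
The set $\{V_\psi f/\|V_\psi f\|_1:f\in\mathcal A_\psi\}$ is admissible. So is the set of all left translates of finitely many complex densities.
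\end{lemma}
\begin{proof}
Moyal's identity gives $2\pi\|f\|_2^2=\|V_\psi f\|_2^2\le\|f\|_2\|V_\psi f\|_1$. The first set thus consists of transforms of signals of norm at most $1/(2\pi)$. It is bounded, and it is locally equicontinuous because $z\mapsto U_{(z,0)}\psi$ is continuous in $L^2$. Its invariance is the equivariance of the lift. For the second set, translates depend continuously on the group element, and tend to zero in $L^1_{\rm loc}$ when it goes to infinity.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $\Pi_R$ be probability measures on $\R^2\times\R^2$ that converge vaguely to $\Pi$. Suppose that they are carried by closed sets $\Gamma_R$ on which $(z-z')\cdot(w-w')\ge-C$. Let $\Omega$ be the interior of the convex hull of the support of the first marginal of $\Pi$. For compact $K\subset\Omega$, the sets $\{w:(z,w)\in\Gamma_R,\ z\in K\}$ are uniformly bounded for large $R$.
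\end{lemma}
\begin{proof}
Choose finitely many $(z_j,w_j)\in\operatorname{supp}\Pi$ such that $K$ lies in the interior of the convex hull of the $z_j$, and approximate them by $(z_j^R,w_j^R)\in\Gamma_R$. There is $c>0$ such that, for large $R$ and all $(z,w)\in\Gamma_R$ with $z\in K$, some $j$ satisfies
$c|w|\le(z_j^R-z)\cdot w\le(z_j^R-z)\cdot w_j^R+C$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $d$ be any invariant metric, let $\mathcal F$ be admissible, and let $\vt\in(0,1)$. There is a function $\varepsilon$, depending only on $d,\mathcal F,\psi,\vt$, with $\varepsilon(S)\to0$ as $S\to\infty$, such that
\[
2\pi\|\mathcal R_\psi\mu_\vt\|_2\le\Prob\bigl(d(\gamma_0,\gamma_1)<S\bigr)+\varepsilon(S)
\]
for all $S>0$ and every optimal random geodesic $\gamma$ between graph measures of elements of $\mathcal F$. In particular, one function $\varepsilon$ serves for all pairs of signals in $\mathcal A_\psi$.
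\end{theorem}
\begin{proof}
\emph{Step 1: reduction to one test function.} Let $\chi\colon[0,\infty)\to[0,1]$ be Lipschitz, zero on $[0,1/2]$ and one on $[1,\infty)$. Write $\chi_S=\chi(d(\gamma_0,\gamma_1)/S)$ and $u=\E[\chi_SU_{\gamma_\vt}\psi]$. Then
\[
\|2\pi\mathcal R_\psi\mu_\vt-u\|_2\le\Prob\bigl(d(\gamma_0,\gamma_1)<S\bigr),
\]
and
\[
\|u\|_2^2=\E\bigl[\chi_S\langle u,U_{\gamma_\vt}\psi\rangle\bigr]\le\sup_x|\langle u,U_x\psi\rangle|=\sup_x\bigl|\E\bigl[\chi_S\Psi(x^{-1}\gamma_\vt)\bigr]\bigr|.
\]
Here $\Psi(z,\sigma)=\langle U_{(z,\sigma)}\psi,\psi\rangle=e^{i\sigma}\zeta(z)$ with $\zeta\in C_0(\R^2)$. By left invariance, it suffices to show that $\E[\chi_S\Psi(\gamma_\vt)]\to0$ uniformly in $\gamma$, for every function $\Psi$ of this form. The automorphisms of Lemma \ref{lem:normal} preserve this form and admissibility, so we may take $d=d_\ell$. By approximation we may take $\zeta\in C_c(\R^2)$.

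Suppose that $|\E[\chi_S\Psi(\gamma_\vt)]|\ge c>0$ along a sequence of optimal random geodesics with $S\to\infty$. The event $E$ on which the integrand is nonzero then has probability bounded below.

\emph{Step 2: localization.} Let $z$ and $y$ be the planar projections of the endpoints. By \eqref{eq:mono} and Lemma \ref{lem:far}(i), any two pairs in the support of the plan satisfy
\begin{equation}\label{eq:nearmono}
(z-z')\cdot(y-y')\ge-C .
\end{equation}
On $E$, the point $(1-\vt)z+\vt y$ is bounded, by Lemma \ref{lem:far}(iii). For two pairs arising on $E$, expand the square of $(1-\vt)(z-z')+\vt(y-y')$ and use \eqref{eq:nearmono}. This shows that $z-z'$ and $y-y'$ are bounded.

Let $h=y-z$ for one such pair, and let $R=|h|\ge S/2-C$. Replace $\gamma$ by $L_{\vt h}\gamma$, and write the planar endpoints of the new geodesic as $z$ and $h+w$. Its endpoint laws are $\mu[F_0^R]$ and $(L_h)_\#\mu[F_1^R]$, with $F_i^R\in\mathcal F$. On $E$ we have $|z|,|w|\le C$, and in the notation of Section \ref{sub:phase},
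\begin{equation}\label{eq:contra}
\bigl|\E\bigl[\chi_S\,\zeta(Z)e^{i\Phi}\bigr]\bigr|\ge c .
\end{equation}
Pass to a subsequence along which $h/R$ converges, $F_i^R\to F_i$ in $L^1_{\rm loc}$, and the laws $\Pi_R$ of $(z,w)$ converge vaguely to a measure $\Pi$. The mass $m$ of $\Pi$ is positive. After rotations that tend to the identity, and after decreasing $c$, we may assume that $h/R$ is constant.

\emph{Step 3: the localized marginals converge strongly.} The marginals of $\Pi$ are dominated by $|F_0|$ and $|F_1|$. They are therefore carried by the interiors $\Omega_0,\Omega_1$ of the convex hulls of their supports. By \eqref{eq:nearmono} and Lemma \ref{lem:bounded}, the partners of points in a compact subset of $\Omega_i$ stay bounded. Hence the marginals of $\Pi$ are exactly $\mathbf 1_{\Omega_i}|F_i|$.

Choose $r_R\to\infty$ so slowly that $r_R=o(S)$ and that the event $E'=\{|z|,|w|\le r_R\}$ has probability $m_R\to m$. Condition on $E'$. The random geodesic remains optimal. The complex densities of its endpoints become $u_i^RF_i^R/m_R$, where $0\le u_i^R\le1$, and $u_i^R=1$ on any given compact subset of $\Omega_i$ for large $R$. They converge to $\mathbf 1_{\Omega_i}F_i/m$ in $L^1_{\rm loc}(\Omega_i)$. Since they and their limit have norm one, they converge in $L^1(\R^2)$. They vanish outside $B_{R/4}$ for large $R$, so Assumption \ref{ass} holds.

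Theorem \ref{thm:phase}(i) now gives $\E[\mathbf 1_{E'}\zeta(Z)e^{i\Phi}]\to0$. For large $R$ we have $E\subset E'$, and on $E'$ we have $\chi_S=\chi(R/S)+o(1)$ uniformly. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{corollary}\label{cor:silent}
Let $f,g\in\mathcal A_\psi$ and $\vt\in(0,1)$. For each $h$, choose any $W_2$-geodesic from $\mu_f$ to $\mu_{U_{(h,0)}g}$. Then $\|\mathcal R_\psi\mu_\vt\|_2\to0$ as $|h|\to\infty$, and for large $|h|$ the measure $\mu_\vt$ is not the lift of any signal. The first assertion also holds for lifts with an amplitude cutoff.
\end{corollary}
\begin{proof}
For fixed $S$, the probability in Theorem \ref{thm:uniform} tends to zero. Together with Lemma \ref{lem:admissible}, this proves the first assertion, with or without cutoff.

Suppose that $\mu_\vt$ is a lift along a sequence $|h|\to\infty$. Then so is $\bar\mu_\vt$. These measures are tight, so by Lemma \ref{lem:admissible} a subsequence of their densities converges in $L^1$ to a function of norm one. But the density of a lift $\mu$ is $V_\psi(\mathcal R_\psi\mu)$, and these functions tend to zero uniformly by the first assertion.
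\end{proof}

\begin{remark}
The function $\varepsilon$ is obtained by compactness, and we have no rate for it. The bound is absolute, and should be compared with the value $\|f\|_2/\|V_\psi f\|_1$ of $\|\mathcal R_\psi\mu_f\|_2$ at an endpoint. We do not treat the Kor\'anyi cost or barycenters of three or more signals.

In the experiment of \cite[Section 5.1]{CPBI}, the rescaled separation is $R\approx16$. The scale $2\pi/R\approx0.4$ of the fringes is then comparable to the grid step $0.5$. That experiment does not resolve the fringes, so the partial coherence that it reports does not conflict with our results.
\end{remark}

\subsection{Entropic regularization}\label{sub:entropic}

At a fixed level of regularization, the plan cannot adapt to the fringes, and the revivals disappear.

\begin{proposition}\label{prop:entropic}
Fix $F_0,F_1$ and $\varepsilon>0$. Let $\gamma$ be a random minimizing geodesic whose endpoint law minimizes $\int d^2\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,\mu_0\otimes\mu_1)$ among all plans. For every $\vt\in(0,1)$, the measures $\bar\mu_\vt$ converge narrowly to $\rho_\vt^\varepsilon\otimes\frac{d\sigma}{2\pi}$. Here $\rho_\vt^\varepsilon$ is the law of $(1-\vt)z+\vt w$ under the planar entropic plan $\Pi_\infty$ between $\rho_0$ and $\rho_1$.
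\end{proposition}
\begin{proof}
Let $\mathcal J(\Pi)=\int|w-z|^2d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,\rho_0\otimes\rho_1)$, which is minimized by $\Pi_\infty$. The law $\Pi_R$ of $(z,w)$ minimizes $\mathcal J(\Pi)+\int(d^2-|v|^2)\,d\Pi$. The Pythagorean inequality for entropy projections on convex sets \cite{Csi} and Lemma \ref{lem:far}(i) give
\[
\varepsilon\,\mathrm{KL}(\Pi_R\,|\,\Pi_\infty)\le\mathcal J(\Pi_R)-\mathcal J(\Pi_\infty)\le\int(d^2-|v|^2)\,d\Pi_\infty\to0 .
\]
So $\Pi_R\to\Pi_\infty$ in total variation, and $\Pi_\infty$ has a density on $\R^4$. The linear forms $n\cdot(z+w)$ and $n\cdot(\vt(2-\vt)z+\vt^2w)$ are independent. By \eqref{eq:sigma}, \eqref{eq:Phi} and the Riemann-Lebesgue lemma, the pair $(\sigma,\Phi-(3\vt^2-2\vt^3)\sigma)$ is asymptotically uniform on $\T^2$ and independent of $(z,w)$. Hence $\Phi$ is asymptotically uniform and independent of $(z,w)$.
\end{proof}

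\section{Non-existence of optimal maps}\label{sec:monge}

When $q<1/3$, the relation \eqref{eq:reflect} assigns two values of $b$ to each $a$ in an arc of $\T$, so the limiting plan splits mass. This alone says nothing about finite $R$, since maps can approximate a plan that splits mass. We show that optimal maps cannot do so.

\begin{theorem}\label{thm:monge}
Let $F_0,F_1$ be fixed continuous complex densities whose phases are $C^2$ where they are defined. Suppose that $n\cdot M^{-1}n<1/3$ on a set of positive $\rho_0$-measure. Then, for all sufficiently large $R$, no optimal plan from $\mu_0$ to $\mu_1$ is induced by a map.
\end{theorem}
\begin{proof}
Suppose that along a sequence $R\to\infty$ there are optimal plans in which $w$ is a function of $z$.

\emph{Step 1: choice of a point.} By the theorems of Lusin and Egorov, there is a compact set $K\subset\{q<1/3\}$ of positive measure with the following properties: $T$ and $M$ are continuous on $K$, the functions $\rho_0$ and $\rho_1(T)$ are positive on $K$, and $\epsilon_{R,N}\to0$ uniformly on $K$ for every $N$. On $K$ we have $p>q$. By monotonicity of $T$, there is $N$ such that, for $z_0\in K$ and large $R$,
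\begin{equation}\label{eq:inverse}
R|w-Tz_0|\le11\ \Longrightarrow\ R|\tilde z-z_0|\le N\ \text{ and }\ R(\tilde z-z_0)=RM(z_0)^{-1}(w-Tz_0)+o(1).
\end{equation}

Call a pair \emph{bad} if $\tilde z\notin K$ or if the error in \eqref{eq:structure} exceeds $\delta_R$. Here $\delta_R\to0$ so slowly that the second event has probability $o(1)$. Since $K$ is closed, Fubini's theorem and dominated convergence give
\[
\int_KR^2\,\Prob\bigl(\text{bad},\ |\tilde z-z_0|\le N/R\bigr)\,dz_0\to0 .
\]
By Lemma \ref{lem:osc}, $\alpha^R$ is asymptotically uniform on $K$. We can therefore choose $z_0=z_0^R\in K$ such that $\alpha^R(z_0)\to\pi$ and the integrand above tends to zero at $z_0$. We may assume that $z_0$ converges, and from now on $M$ denotes the limit of $M(z_0)$.

\emph{Step 2: two targets with the same source.} For each choice of sign, use the coordinates
\[
z=z_0+x/R,\qquad w=Tz_0+(y\pm3\pi n)/R,\qquad |y|\le r\le1 .
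\]
By \eqref{eq:inverse}, and since $k\cdot M^{-1}n=(1+q)/2$,
\[
\alpha^R(\tilde z)\equiv\pi+k\cdot M^{-1}(y\pm3\pi n)+o(1)\equiv\pm\tfrac\pi2A+k\cdot M^{-1}y+o(1).
\]
The condition $q<1/3$ gives $3\pi q<\frac\pi2A<\pi$. At $b=\pm\frac\pi2A$, the formulas \eqref{eq:reflect} and \eqref{eq:etasigma} yield $a=\mp\pi$ and $\eta=\pm3\pi M^{-1}n$. Hence, for small $r$, the pairs that are not bad satisfy
\[
x=R(\tilde z-z_0)-\eta=O(r)+o(1).
\]
Fix $r$ so that $|x|\le1$ for these pairs when $R$ is large. Near $Tz_0$ the density $\rho_1$ is bounded below, and the bad pairs with $|y|\le r$ have mass $o(R^{-2})$. We thus obtain compact sets $\Gamma_\pm\subset\overline B_1\times\overline B_r$ of pairs $(x,y)$ whose projections to the variable $y$ have area $(1-o(1))|B_r|$. We take them inside the graph of the map and the support of the plan.

\emph{Step 3: the cost.} For $|x|,|y|\le1$, formula \eqref{eq:sigma} gives $\sigma=\pm\frac\pi2+\frac12n\cdot(x+y)+o(1)$ in $C^2$. This stays away from $\pm\pi$, so Lemma \ref{lem:far}(ii) gives
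\[
R^2(d^2-|v|^2)=3\bigl(n\cdot(x+y)\pm\pi\bigr)^2+o(1)\quad\text{in }C^2 .
\]
The cross term of $R^2|v|^2$ is $-2x\cdot(y\pm3\pi n)$. The terms $\pm6\pi n\cdot x$ cancel in the sum. Up to a function of $z$ alone and a function of $w$ alone, therefore,
\[
-\tfrac12R^2d^2=x\cdot Hy+e_\pm(x,y),\qquad H=I-3\,n\otimes n,\qquad \|e_\pm\|_{C^2}\to0 .
\]
The matrix $H$ is invertible and is the same for both signs.

\emph{Step 4: comparison of areas.} On $\Gamma_\pm$ define $\xi=Hy+\nabla_xe_\pm(x,y)$ and $P=\xi+\delta x$, where $\delta>0$ is fixed. By \eqref{eq:mono} and Taylor's formula, any two pairs, of equal or opposite signs, satisfy $(\xi-\xi')\cdot(x-x')\ge-o(1)|x-x'|^2$. Consequently
\begin{equation}\label{eq:minty}
|P-P'|^2\ge|\xi-\xi'|^2+(\delta^2-o(1))\,|x-x'|^2 .
\end{equation}
For opposite signs we have $x\ne x'$, since the plan is induced by a map. So $P(\Gamma_+)$ and $P(\Gamma_-)$ are disjoint.

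For equal signs, $|\xi-\xi'|\ge|H(y-y')|-o(1)(|x-x'|+|y-y'|)$. With \eqref{eq:minty}, this gives $|P-P'|\ge(1-o(1))|H(y-y')|$. Each of the two sets $P(\Gamma_\pm)$ therefore has area at least $(1-o(1))|HB_r|$. For large $R$, both lie in the $2\delta$-neighbourhood of the ellipse $HB_r$. If $\delta$ is small, this neighbourhood has area less than $\frac32|HB_r|$, a contradiction.
\end{proof}

\begin{corollary}
Let $f=\psi=\pi^{-1/4}e^{-\tau^2/2}$ and $g_R(\tau)=e^{iR\tau}e^{-\tau^2/(2D^2)}$, with $D>\sqrt{17}$. For all large $R$, there is no optimal map from $\mu_f$ to $\mu_{g_R}$.
\end{corollary}
\begin{proof}
Here $h=(0,R)$ and $n=(1,0)$. The transforms are smooth and nowhere zero. The amplitude $|V_\psi g_0|$ is proportional to $\exp\bigl(-(t^2+D^2\omega^2)/(2+2D^2)\bigr)$, and $|V_\psi f|$ corresponds to $D=1$. Hence $M=\sqrt{(1+D^2)/2}\,\operatorname{diag}(1,1/D)$, and $q=\sqrt{2/(1+D^2)}<1/3$.
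\end{proof}

\appendix
\section{Brenier maps at small scales}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:affine}]
It suffices to prove the assertions along a subsequence of any given sequence.

\emph{Step 1: first derivatives.} Let $\Omega$ be the interior of the convex hull of $\operatorname{supp}\rho_0$, so that $\rho_0(\Omega)=1$. Extract a narrow limit of the Brenier plans, and apply Lemma \ref{lem:bounded} to the graphs of $\partial\varphi^R$. It shows that, for large $R$, the $\varphi^R$ are finite and equi-Lipschitz on any compact subset of $\Omega$. After adding constants, a subsequence converges locally uniformly on $\Omega$, and the gradients converge almost everywhere. The limit is convex and its gradient pushes $\rho_0$ to $\rho_1$, so we may take it as $\varphi$.

Thus $T^R\to T$ almost everywhere in $\Omega$, and the Hessian measures $D^2\varphi^R$ converge vaguely to $D^2\varphi$. Let $M^R$ be the density of $D^2\varphi^R$. The Jacobian equation and Lemma \ref{lem:lusin} give
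\begin{equation}\label{eq:det}
\det M^R=\frac{\rho_0^R}{\rho_1^R(T^R)}\longrightarrow\frac{\rho_0}{\rho_1(T)}=\det M\quad\text{in }\rho_0\text{-measure}.
\end{equation}
The first equality holds $\rho_0^R$-almost everywhere, and hence outside a set of $\rho_0$-measure $o(1)$.

\emph{Step 2: second derivatives on small balls.} For $\rho_0$-almost every $z_0$, the matrix $M_0=M(z_0)$ is positive definite, the set $\{\rho_0>0\}$ has density one at $z_0$, and $|D^2\varphi-M_0\,dz|(\overline B_r)=o(r^2)$, where $B_r=B_r(z_0)$. Fix such a point. For nonnegative quantities, write $X\approx0$ if $\limsup_RX=o(r^2)$ as $r\to0$.

Let $\nu=M_0^{-1/2}D^2\varphi^RM_0^{-1/2}$, let $\nu_s$ be its singular part, and let $\lambda_1,\lambda_2$ be the eigenvalues of its density. Put $G=\sqrt{\lambda_1\lambda_2}$. By \eqref{eq:det}, $\int_{B_r}(1-G)_+\approx0$. Moreover,
\[
\tr\nu(B_r)-2|B_r|=\tr\nu_s(B_r)+\int_{B_r}\bigl(\sqrt{\lambda_1}-\sqrt{\lambda_2}\bigr)^2+2\int_{B_r}(G-1),
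\]
and by vague convergence the upper limit of the left-hand side is at most $o(r^2)$. It follows that
\[
\tr\nu_s(B_r)\approx0,\qquad\int_{B_r}\bigl(\sqrt{\lambda_1}-\sqrt{\lambda_2}\bigr)^2\approx0,\qquad\int_{B_r}|G-1|\approx0 .
\]
Since $|\lambda_i-G|=\sqrt{\lambda_i}\,|\sqrt{\lambda_1}-\sqrt{\lambda_2}|$, the Cauchy-Schwarz inequality gives $\int_{B_r}|\lambda_i-1|\approx0$. Hence $|D^2\varphi^R-M_0\,dz|(B_r)\approx0$.

\emph{Step 3: the scale $1/R$.} Let $m_R(z)=R^2\,|D^2\varphi^R-M(z)\,dy|(B_{2N/R}(z))$. For large $R$, Fubini's theorem gives
\[
\int_{B_{r/2}}m_R\,dz\le4\pi N^2\Bigl(|D^2\varphi^R-M_0\,dz|(B_r)+\int_{B_r}|M-M_0|\Bigr)\approx0 .
\]
By Vitali's theorem, any bounded set can be covered, up to arbitrarily small $\rho_0$-measure, by finitely many disjoint small balls on which the upper limit of the mean of $m_R$ is arbitrarily small. So $m_R\to0$ in $\rho_0$-measure.

Finally, let $z_R$ be differentiability points of $\varphi^R$ with $m_R(z_R)\to0$ and $M(z_R)\to M_*$. The convex functions $u_R(\eta)=R^2\varphi^R(z_R+\eta/R)$ satisfy $|D^2u_R-M_*\,d\eta|(B_{2N})\to0$. By the Poincar\'e inequality, after subtraction of affine functions they converge to $\frac12\eta\cdot M_*\eta$ in $L^1(B_{2N})$. By convexity, the functions and their subdifferentials converge locally uniformly, so $\epsilon_{R,N}(z_R)\to0$. Thus $\epsilon_{R,N}$ is small wherever $m_R$ is small, uniformly on sets where $M$ is bounded. This proves that $\epsilon_{R,N}\to0$ in $\rho_0$-measure.
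\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AR} L. Ambrosio and S. Rigot. Optimal mass transportation in the Heisenberg group. \emph{J. Funct. Anal.} 208 (2004).
\bibitem{BTV} Z. M. Balogh, T. Titkos and D. Virosztek. Isometries and isometric embeddings of Wasserstein spaces over the Heisenberg group. arXiv:2303.15095.
\bibitem{BK} M. V. Berry and S. Klein. Integer, fractional and fractal Talbot effects. \emph{J. Mod. Opt.} 43 (1996).
\bibitem{CRT} E. Cazelles, A. Robert and F. Tobar. The Wasserstein-Fourier distance for stationary time series. arXiv:1912.05509.
\bibitem{CPBI} G. Cristinelli, G. Pai, C. Brune and J. A. Iglesias. Phase-equivariant signal analysis via optimal transport in the Heisenberg group. arXiv:2611.36288.
\bibitem{Csi} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975).
\bibitem{DPF} G. De Philippis and A. Figalli. Second order stability for the Monge-Amp\`ere equation and strong Sobolev convergence of optimal transport maps. \emph{Anal. PDE} 6 (2013).
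\bibitem{DSS} J. Delon, J. Salomon and A. Sobolevski. Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.} 70 (2010).
\bibitem{Duits} R. Duits, H. F\"uhr, B. Janssen, M. Bruurmijn, L. Florack and H. van Assen. Evolution equations on Gabor transforms and their applications. \emph{Appl. Comput. Harmon. Anal.} 35 (2013).
\bibitem{FJ} A. Figalli and N. Juillet. Absolute continuity of Wasserstein geodesics in the Heisenberg group. \emph{J. Funct. Anal.} 255 (2008).
\bibitem{FR} A. Figalli and L. Rifford. Mass transportation on sub-Riemannian manifolds. \emph{Geom. Funct. Anal.} 20 (2010).
\bibitem{GM} W. Gangbo and R. J. McCann. Shape recognition via Wasserstein distance. \emph{Quart. Appl. Math.} 58 (2000).
\bibitem{GKMP} P. Gladbach, E. Kopfer, J. Maas and L. Portinale. Homogenisation of one-dimensional discrete optimal transport. \emph{J. Math. Pures Appl.} 139 (2020).
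\bibitem{HS} T. Henderson and J. Solomon. Audio transport: a generalized portamento via optimal transport. arXiv:1906.06763.
\bibitem{Mc95} R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995).
\bibitem{Mc97} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).
\bibitem{MPW} R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.} 64 (2012).
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018); arXiv:1104.4631.
\bibitem{VRCF} D. Valdivia, M. Renaud, E. Cazelles and C. F\'evotte. Audio signal interpolation using optimal transportation of spectrograms. arXiv:2502.15430.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
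\end{thebibliography}

\end{document}
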